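\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HW}{\mathcal{HW}}
\newcommand{\CW}{\mathcal{CW}}
\newcommand{\hCW}{\widehat{\mathcal{CW}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\osc}{osc}

\title{Optimal Guarantees for Domain Adaptation\\ with Contracted Optimal Transport}
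\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unsupervised domain adaptation asks for an accurate predictor on a target domain from which no label is observed. Hierarchical optimal transport approaches this task by grouping the target data into clusters, and its known guarantee involves the Hierarchical Wasserstein distance between source classes and target clusters. That distance is never below the ordinary Wasserstein distance, so the guarantee cannot show a gain from clustering. We replace it by a smaller divergence, in which a limited amount of mass travels at no cost inside each cluster. The resulting bound displays the clustering risk explicitly. It implies the hierarchical bound, with a better constant and with no condition on the dimension or on the number of clusters. For Lipschitz hypotheses, its transductive form is within a factor $4$ of the minimax risk on every configuration of points and clusters. With $n$ points per domain in dimension $d\ge3$ and $k$ clusters, it yields the minimax rate
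\[
w+\eta+(\eta/n)^{1/(d+1)}+(k/n^2)^{1/d},
\]
where $w$ bounds the shift and $\eta$ bounds the sum of the ideal joint error and the clustering risk on the samples. A good clustering thus squares the usual rate $n^{-1/d}$.
\end{abstract}

\section{Introduction}

Statistical learning theory mostly studies predictors that are tested on the distribution that produced their training data. Domain adaptation drops this premise: labels come from a source domain, and the risk is measured on a different target domain. A typical guarantee bounds the target risk by the source risk, plus a divergence between the domains, plus the combined error $\lambda$ of the best joint hypothesis. The choice of divergence decides which features of the data such a guarantee can exploit.

The early divergences of \citet{bendavid2010} and \citet{mansour2009} were built from the hypothesis space. \citet{redko2017} and \citet{shen2018} turned to the Wasserstein distance $\W_1$, which reflects the geometry of the data but requires all the mass to be matched. \citet{wu2019} relaxed this requirement on the source side by allowing bounded reweighting, and \citet{dhouib2022} connected that relaxation to localized discrepancies through Lagrange duality. Each target point must still reach a source point, so the empirical divergence remains at least of order $n^{-1/d}$ even for two uniform samples in the same cube. The partial transport bounds of \citet{naram2025} may leave target mass unmatched, but they charge for it in total variation.

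Another line of work uses the organization of the data into groups. \citet{rakoto2022}, \citet{kirchmeyer2022} and \citet{liu2023} align class-conditional distributions or sub-domains. The idea that a label can spread through a cluster underlies the semi-supervised rates of \citet{rigollet2007}, the connectedness analysis of \citet{wu2019}, and the expansion-based theory of \citet{cai2021}.

The work closest to ours is that of \citet{elhamri2022b}. It analyzes the algorithm of \citet{elhamri2022a}, which transports $k$ source classes to $k$ target clusters. Viewing the domains as measures of measures $\varphi_\cS,\varphi_\cT$ that satisfy a $T_1(\zeta)$ inequality, its main theorem states that, with probability $1-\delta$ and for all $h$,
\begin{equation}\label{eq:old}
\epsilon_\cT(h)\le \epsilon_\cS(h)+\HW_1(\hat\varphi_\cS,\hat\varphi_\cT)+2\sqrt{\frac{2\log(1/\delta)}{\zeta' k}}+\lambda .
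\end{equation}
Here $\zeta'<\zeta$, and one needs $k\ge k_0\max(\delta^{-(d'+2)},1)$ for some $d'$ above the dimension of the Wasserstein space. Three difficulties remain. That dimension is infinite when the input space is infinite. Since $\HW_1\ge\W_1$, clustering can only increase the divergence. Finally, the quality of the clustering does not appear, and its inclusion is left by those authors as an open problem.

\medskip\noindent\textbf{Contributions:} We resolve these three difficulties. If the labels are nearly constant on a cluster, it suffices to carry a small part of that cluster to the source, and the cheapest part may be chosen. This observation leads to the following results.
\begin{enumerate}[(i)]
\item We define divergences $\CW_t\le\W_1\le\HW_1$, indexed by $t\ge0$, and prove a dimension-free bound in which $t$ trades the divergence against the clustering risk (Theorem~\ref{thm:main}). The elementary case $t=0$ already implies \eqref{eq:old}, for every $k$. For $t>0$, the divergence can vanish while $\HW_1$, $\W_1$ and the relaxed distances stay bounded away from zero.
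\item We show that the transductive form of the bound is attained by a rule without tuning parameters. For Lipschitz hypotheses, no rule improves on it by more than a factor $4$, whatever the points and the clusters (Theorem~\ref{thm:instance}).
\item We determine the resulting minimax rate, jointly in the sample size, the number of clusters, the shift and the error level (Theorems~\ref{thm:rate} and~\ref{thm:minimax}). It can be as small as $n^{-2/d}$, whereas rules that ignore the clusters cannot beat $n^{-1/d}$. If the labeled samples are required to be i.i.d., our bounds match up to a factor $(\log n)^{1/(d+1)}$ in one term.
\end{enumerate}

\noindent\textbf{Outline\,} Section~2 fixes the setting. Section~3 constructs the new divergence and compares it with $\HW_1$. Section~4 contains the generalization bounds and the proofs of their optimality. Section~5 lists what remains open.

\section{Preliminary Knowledge}

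We recall the facts from optimal transport that we need, and then describe the learning problem and the sampling schemes.

\subsection{Optimal Transport}

Let $(\cX,\dd)$ be a Polish metric space, and let $\cP_1(\cX)$ be the set of probability measures with a finite first moment. We write $\mu(u)=\int u\,d\mu$.

\begin{definition}[Wasserstein and Hierarchical Wasserstein distances]
For $\mu,\nu\in\cP_1(\cX)$, the distance $\W_1(\mu,\nu)$ is the minimum of $\int\dd\,d\pi$ over the couplings $\pi$ of $\mu$ and $\nu$. The distance $\HW_1$ on $\cP_1(\cP_1(\cX))$ is obtained by the same construction from the ground metric $\W_1$.
\end{definition}

By Kantorovich--Rubinstein duality, $\W_1(\mu,\nu)$ is the supremum of $\nu(u)-\mu(u)$ over $1$-Lipschitz functions $u$ \citep{villani2009}. Write $\bar\varphi=\int\varrho\,d\varphi(\varrho)$. For such $u$ the map $\varrho\mapsto\varrho(u)$ is $1$-Lipschitz, which gives the monotonicity property of \citet{elhamri2022b}:
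\begin{equation}\label{eq:mono}
\W_1(\bar\psi,\bar\varphi)\le\HW_1(\psi,\varphi).
\end{equation}
A probability measure $P$ on a Polish metric space satisfies $T_1(\zeta)$ if $\W_1(Q,P)\le\sqrt{2\,\mathrm{KL}(Q\|P)/\zeta}$ for all $Q$.

\begin{theorem}[\citealp{bobkov1999}]\label{thm:BG}
If $P$ satisfies $T_1(\zeta)$ and $F$ is $L$-Lipschitz, then $P(e^{\theta(F-P(F))})\le e^{\theta^2L^2/(2\zeta)}$ for all $\theta\in\mathbb R$.
\end{theorem}

\subsection{Domain Adaptation}

The source $\cS$ is the law of a pair $(X,Y)$. The target $\cT$ is the law of a triple $(X,Z,Y)$, where $Z$ is the cluster of $X$. The marginals on $\cX$ are $\mu_\cS,\mu_\cT\in\cP_1(\cX)$. Let $\varrho_z$ be the target law of $X$ given $Z=z$, and let $\varphi_\cT$ be the law of $\varrho_Z$. Every $\varphi_\cT$ with $\bar\varphi_\cT=\mu_\cT$ arises in this way, by taking $Z\sim\varphi_\cT$ and $X\sim Z$. Likewise, $\varphi_\cS$ denotes a measure of measures with $\bar\varphi_\cS=\mu_\cS$.

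Given a loss $\ell$ and a hypothesis space $\cH$, we set $\epsilon_{\mathcal D}(h)=\E_{\mathcal D}\,\ell(h(X),Y)$ and $\lambda=\inf_{h\in\cH}\{\epsilon_\cS(h)+\epsilon_\cT(h)\}$. Let $\cU$ be the set of $1$-Lipschitz functions from $\cX$ to $[0,1]$. The following is assumed throughout.

\begin{assumption}\label{ass}
The loss takes values in $[0,1]$, is symmetric, and obeys the triangle inequality. For all $h,h'\in\cH$, the function $x\mapsto\ell(h(x),h'(x))$ belongs to $\cU$.
\end{assumption}

\citet{elhamri2022b} require these functions to lie in the unit ball of a reproducing kernel Hilbert space, with $\dd$ the kernel distance. By the Cauchy--Schwarz inequality, their assumption implies ours.

\begin{definition}[Clustering risk and dispersion]
The clustering risk and the dispersion of $h\in\cH$ are
\[
\kappa=\inf_g\E_\cT\,\ell(g(Z),Y),\qquad \chi(h)=\inf_g\E_\cT\,\ell(g(Z),h(X)),
\]
where $g$ ranges over the measurable maps from clusters to labels.
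\end{definition}

The dispersion involves no target label, so the learner can control it.

\subsection{Empirical Structures}

We consider two schemes. In both, the source and target data are independent.
\begin{itemize}
\item[(S)] \emph{Sampling of structures.} The measures $\varphi_\cS,\varphi_\cT$ satisfy $T_1(\zeta)$, and $\hat\varphi_\cS,\hat\varphi_\cT$ are the empirical measures of $k$ i.i.d.\ draws from each. The proof of \eqref{eq:old} uses this scheme. We set $v=2/(\zeta k)$.
\item[(P)] \emph{Sampling of points.} We observe i.i.d.\ source pairs $(x_i,y_i)_{i\le n}$ and i.i.d.\ target pairs $(x'_j,z_j)_{j\le m}$ with $z_j\in\{1,\dots,k\}$. If cluster $l$ has $m_l$ points and empirical measure $\hat\varrho_l$, then $\hat\varphi_\cT=\sum_l\frac{m_l}{m}\delta_{\hat\varrho_l}$. The classes define $\hat\varphi_\cS$ in the same way. We set $v=\frac14(\frac1n+\frac1m)$.
\end{itemize}
In both cases $\hat\mu_\cS$ and $\hat\mu_\cT$ are the means of $\hat\varphi_\cS$ and $\hat\varphi_\cT$. Empty clusters are ignored.

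\section{Contracted Wasserstein divergence}

This section defines the divergence by a dual formula and then identifies the transport problem behind it.

\begin{definition}[Contracted Wasserstein divergence]\label{def:CW}
For $\mu\in\cP_1(\cX)$, $\varphi\in\cP_1(\cP_1(\cX))$ and $t\ge0$, let
\begin{align*}
\osc_\varphi(u)&=\int\min_{c\in\mathbb R}\varrho(|u-c|)\,d\varphi(\varrho),\\
\CW_t(\mu,\varphi)&=\sup_{u\in\cU}\big\{\bar\varphi(u)-(1+t)\mu(u)-t\osc_\varphi(u)\big\}.
\end{align*}
\end{definition}

If every cluster is a single point, the oscillation vanishes and we recover the relaxed distance of \citet{wu2019} for the metric $\min(\dd,1)$. The oscillation term is the new ingredient. It reverses the effect of clustering seen in \eqref{eq:mono}.

\begin{lemma}[Reverse monotonicity]\label{lem:reverse}
The map $t\mapsto\CW_t(\mu,\varphi)$ is nonincreasing. For every $\psi$ with $\bar\psi=\mu$,
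\[
0\le\CW_t(\mu,\varphi)\le\W_1(\mu,\bar\varphi)\le\HW_1(\psi,\varphi).
\]
\end{lemma}

\begin{proof}
The objective is nonincreasing in $t$ because $u\ge0$. It vanishes at $u=0$, and it equals $\bar\varphi(u)-\mu(u)$ at $t=0$. Duality and \eqref{eq:mono} conclude the proof.
\end{proof}

For a signed measure $\sigma$ of total mass zero, let $\|\sigma\|_\cU=\sup_{u\in\cU}\sigma(u)$. This is the cost of transporting $\sigma_+$ to $\sigma_-$ for the metric $\min(\dd,1)$.

\begin{lemma}[Transport formulation]\label{lem:primal}
If $\varphi=\sum_{l=1}^k\beta_l\delta_{\varrho_l}$, then
\[
\CW_t(\mu,\varphi)=\min\Big\|\sum_l\beta_l\varrho_l'-\mu'\Big\|_\cU .
\]
The minimum is over probability measures $\mu'\le(1+t)\mu$ and signed measures $\varrho'_l$ of mass one such that $|\varrho'_l-\varrho_l|\le t\varrho_l$.
\end{lemma}

\begin{proof}
The admissible densities form a convex weak-$*$ compact set, and the objective is bilinear. By Sion's minimax theorem, we may fix $u$ and optimize over the measures first.

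Write $\varrho_l'=(1+tf)\varrho_l$ with $|f|\le1$ and $\varrho_l(f)=0$. For each $c$, we have $\varrho_l(fu)=\varrho_l(f(u-c))\ge-\varrho_l(|u-c|)$. Equality holds when $c$ is a median and $f=-\mathrm{sign}(u-c)$, with $f$ chosen on $\{u=c\}$ so that $\varrho_l(f)=0$. The minimum of $\sum_l\beta_l\varrho'_l(u)$ is therefore $G(u):=\bar\varphi(u)-t\osc_\varphi(u)$.

Similarly, $\mu'(u)\le c+(1+t)\mu((u-c)_+)$ for each $c\in[0,1]$. Equality holds when $\mu'$ is the normalized fraction $1/(1+t)$ of $\mu$ on which $u$ is largest, and $c$ is the corresponding quantile. The minimum in the statement thus equals
\[
\sup_{u\in\cU,\;c\in[0,1]}\big\{G(u-c)-(1+t)\mu((u-c)_+)\big\}.
\]
The choice $c=0$ shows that this is at least $\CW_t$. Taking a positive part cannot lower the mean or raise the oscillation, so $G(u-c)\le G((u-c)_+)$. Since $(u-c)_+\in\cU$, the opposite inequality follows.
\end{proof}

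Mass may therefore be rearranged for free inside a cluster, within a capacity set by $t$. Because $\varrho'_l$ is signed, it may also pass through other clusters on its way to the source. Forbidding this last option gives a bound in terms of a matching between classes and clusters.

\begin{corollary}\label{cor:hot}
Let $\mu=\sum_a\alpha_a\rho_a$, let $\varphi=\sum_l\beta_l\delta_{\varrho_l}$, and let $\Gamma$ be a coupling of the positive weight vectors $\alpha$ and $\beta$. For $t\ge1$ and any probability measures $\rho_{al}\le(1+t)\rho_a$ and $\varrho_{al}\le(1+t)\varrho_l$,
\[
\CW_t(\mu,\varphi)\le\sum_{a,l}\Gamma_{al}\,\W_1(\rho_{al},\varrho_{al}).
\]
\end{corollary}

\begin{proof}
The measures $\mu'=\sum_{a,l}\Gamma_{al}\rho_{al}$ and $\varrho'_l=\beta_l^{-1}\sum_a\Gamma_{al}\varrho_{al}$ are admissible in Lemma~\ref{lem:primal}, because $-\varrho_l\le\varrho_l'-\varrho_l\le t\varrho_l$. The claim follows from the subadditivity of $\|\cdot\|_\cU$.
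\end{proof}

For example, let class $l$ be uniform on $[2l,2l+\frac14]$ and cluster $l$ uniform on $[2l,2l+1]$, all with weight $1/k$. Then $\W_1=\HW_1=3/8$. Any distance that only reweights the source is at least $9/32$, the mean distance to the source support. Corollary~\ref{cor:hot} gives $\CW_3=0$.

\section{Generalization bounds based on the Contracted Wasserstein divergence}

We bound the true target risk first, then the risk on the target sample, and finally we compute the rates. We abbreviate $\hCW_t=\CW_t(\hat\mu_\cS,\hat\varphi_\cT)$ and
\[
V(u)=\mu_\cS(u)+\osc_{\varphi_\cT}(u),\qquad \hat V(u)=\hat\mu_\cS(u)+\osc_{\hat\varphi_\cT}(u).
\]

\subsection{A bound on the true target risk}

The first Lemma compares the two risks at the population level.

\begin{lemma}\label{lem:risk}
Let $\Delta(h)=\epsilon_\cS(h)+\chi(h)+\lambda+\kappa$. For all $h\in\cH$ and $t\ge0$,
\[
\epsilon_\cT(h)\le\epsilon_\cS(h)+\CW_t(\mu_\cS,\varphi_\cT)+\lambda+t\Delta(h).
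\]
\end{lemma}

\begin{proof}
Let $h'\in\cH$ and $u=\ell(h,h')\in\cU$. For any maps $g,g'$ from clusters to labels,
\[
|u(x)-\ell(g(z),g'(z))|\le\ell(g(z),h(x))+\ell(g'(z),h'(x)).
\]
Hence $\osc_{\varphi_\cT}(u)\le\chi(h)+\chi(h')$. The triangle inequality also gives
\begin{equation}\label{eq:chi}
\chi(h')\le\kappa+\epsilon_\cT(h').
\end{equation}
Therefore
\begin{align*}
\epsilon_\cT(h)&\le\epsilon_\cT(h')+\mu_\cT(u)\\
&\le\epsilon_\cT(h')+(1+t)\mu_\cS(u)+t\osc_{\varphi_\cT}(u)+\CW_t(\mu_\cS,\varphi_\cT)\\
&\le(1+t)\big(\epsilon_\cS(h)+\epsilon_\cS(h')+\epsilon_\cT(h')\big)+t(\chi(h)+\kappa)+\CW_t(\mu_\cS,\varphi_\cT).
\end{align*}
The first line is the triangle inequality and the second is Definition~\ref{def:CW}. The third uses $\mu_\cS(u)\le\epsilon_\cS(h)+\epsilon_\cS(h')$ and the two estimates above. It remains to take the infimum over $h'$.
\end{proof}

To pass to finite samples we need a deviation in one direction only. As is well known for suprema of empirical means, it is then enough to control a single test function.

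\begin{lemma}\label{lem:dev}
Under (S) or (P), fix $t\ge0$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:
\begin{align*}
\CW_t(\mu_\cS,\varphi_\cT)&\le\hCW_t+(1+t)\sqrt{2v\log(1/\delta)},\\
\CW_{2t/\delta}(\mu_\cS,\varphi_\cT)&\le\hCW_t+\sqrt{2v\log(2/\delta)}.
\end{align*}
\end{lemma}

\begin{proof}
Fix $u\in\cU$. Let $A_t=\mu_\cT(u)-\mu_\cS(u)-tV(u)$, and let $\hat A_t\le\hCW_t$ be its empirical version. We claim that
\begin{equation}\label{eq:single}
\Prob\big[\hat A_t<A_t-(1+t)\sqrt{2v\log(1/\delta)}\big]\le\delta,\qquad \E\hat V(u)\le V(u).
\end{equation}
Under (S), the maps $\varrho\mapsto\varrho(u)-t\min_c\varrho(|u-c|)$ and $\rho\mapsto(1+t)\rho(u)$ are $(1+t)$-Lipschitz for $\W_1$. By Theorem~\ref{thm:BG}, $\hat A_t$ is sub-Gaussian with mean $A_t$ and variance proxy $(1+t)^2v$. Moreover, $\hat V(u)$ is unbiased.

Under (P), let $c_z\in[0,1]$ be a median of $u$ under $\varrho_z$. Then $\osc_{\hat\varphi_\cT}(u)\le\frac1m\sum_j|u(x'_j)-c_{z_j}|$. This gives $\E\hat V(u)\le V(u)$ and
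\[
\hat A_t\ge\frac1m\sum_j\big(u(x'_j)-t|u(x'_j)-c_{z_j}|\big)-\frac1n\sum_i(1+t)u(x_i).
\]
The right side has mean $A_t$, and each term of the two averages lies in an interval of length $1+t$. Hoeffding's inequality proves \eqref{eq:single}.

Next, Markov's inequality gives $\hat V(u)\le2V(u)/\delta$ with probability at least $1-\delta/2$. We combine this with \eqref{eq:single} at $t=0$ and level $\delta/2$. With probability at least $1-\delta$,
\[
\hat A_t=\hat A_0-t\hat V(u)\ge A_{2t/\delta}-\sqrt{2v\log(2/\delta)}.
\]
For each assertion, choose a deterministic $u$ within $\gamma$ of the relevant population supremum, and let $\gamma\downarrow0$.
\end{proof}

The two Lemmas combine into our generalization bound.

\begin{theorem}\label{thm:main}
Under (S) or (P), for any sample sizes and any $k\ge1$, fix $t\ge0$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in\cH$:
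\begin{align}
\epsilon_\cT(h)&\le\epsilon_\cS(h)+\hCW_t+(1+t)\sqrt{2v\log(1/\delta)}+\lambda+t\,\Delta(h),\label{eq:main1}\\
\epsilon_\cT(h)&\le\epsilon_\cS(h)+\hCW_t+\sqrt{2v\log(2/\delta)}+\lambda+\frac{2t}{\delta}\,\Delta(h).\label{eq:main2}
\end{align}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:risk} with parameter $t$, respectively $2t/\delta$, and then Lemma~\ref{lem:dev}. The events in Lemma~\ref{lem:dev} do not depend on $h$.
\end{proof}

Under (S), the choice $t=0$ in \eqref{eq:main1} and Lemma~\ref{lem:reverse} give
\[
\epsilon_\cT(h)\le\epsilon_\cS(h)+\HW_1(\hat\varphi_\cS,\hat\varphi_\cT)+2\sqrt{\frac{\log(1/\delta)}{\zeta k}}+\lambda .
\]
This is \eqref{eq:old} for every $k$, with a remainder smaller by a factor $\sqrt2$. Under (P), no transport inequality is needed, and the remainder decreases with the number of points. When $\Delta(h)$ is small, a larger $t$ becomes affordable and the divergence drops. Section~\ref{sec:rates} measures this drop.

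\begin{remark}
The proofs remain valid if $\cU$ is replaced by any subset that contains the functions $\ell(h,h')$. Under the kernel assumption of \citet{elhamri2022b}, we may intersect $\cU$ with the unit ball. The divergence is then also at most the empirical Maximum Mean Discrepancy.
\end{remark}

\begin{remark}
For $t>0$, scheme (P) requires a clustering rule that is fixed beforehand, for instance on separate unlabeled data. In \eqref{eq:main1}, the rule and $t$ may be selected from $N$ candidate pairs if $\delta$ is replaced by $\delta/N$. The next subsection places no restriction on the clustering.
\end{remark}

\subsection{A bound for transductive domain adaptation}

The algorithm of \citet{elhamri2022a} clusters the target sample and is evaluated on that same sample. Accordingly, let $(x_i,y_i)_{i\le n}$ and $(x'_j,z_j,y'_j)_{j\le m}$ be arbitrary, with the labels $y'_j$ hidden. Hats denote quantities computed from the empirical laws of these two lists. Consider the rule
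\begin{equation}\label{eq:rule}
\hat h\in\operatorname*{argmin}_{h\in\cH}\big\{\hat\epsilon_\cS(h)+\hat\chi(h)\big\},
\end{equation}
where the minimum is assumed to be attained. We compare it with all rules, possibly randomized, that map the observed data to predictions $\hat y_j$. The risk of such a rule is $\E\frac1m\sum_j\ell(\hat y_j,y'_j)$.

Lower bounds are proved in the \emph{Lipschitz model}: labels lie in $[0,1]$, $\ell(y,y')=|y-y'|$, and $\cH$ consists of all $\frac12$-Lipschitz maps from $\cX$ to $[0,1]$. Assumption~\ref{ass} holds in this model. A Lipschitz function on a subset extends to $\cX$ with the same constant, and can be clipped to $[0,1]$. In particular, \eqref{eq:rule} is then a finite linear program.

\begin{theorem}\label{thm:instance}
Fix any source points, target points and clusters, and let
\[
\Omega(\eta)=\inf_{t\ge0}\big\{\hCW_t+2(1+t)\eta\big\}.
\]
\begin{enumerate}[(a)]
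\item For all labels with $\hat\lambda+\hat\kappa\le\eta$, we have $\hat\epsilon_\cT(\hat h)\le\Omega(\eta)$.
\item In the Lipschitz model, for every $\eta\in[0,\frac12]$ and every rule, there are labels with $\hat\lambda+\hat\kappa\le\eta$ on which the risk is at least $\Omega(\eta)/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:rule} and \eqref{eq:chi}, we have $\hat\epsilon_\cS(\hat h)+\hat\chi(\hat h)\le\hat\lambda+\hat\kappa\le\eta$. Both $\hat\epsilon_\cS(\hat h)+\hat\lambda$ and $\hat\Delta(\hat h)$ are then at most $2\eta$. Apply Lemma~\ref{lem:risk} to the empirical laws.

(b) We use Lagrange duality, as \citet{dhouib2022} do for localized discrepancies. The values of $u\in\cU$ on the sample range over a polytope. On this polytope $\hat V$ is convex and piecewise linear, and $\hat V(0)=0$. Linear programming duality gives
\[
\max\big\{\hat\mu_\cT(u)-\hat\mu_\cS(u):u\in\cU,\ \hat V(u)\le2\eta\big\}=\inf_{t\ge0}\{\hCW_t+2t\eta\}=\Omega(\eta)-2\eta .
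\]
Let $u$ be a maximizer. Give all source points the label $\frac12$, and consider the four target labelings
\[
y'_j=\tfrac12\big(1\pm u(x'_j)\big)\qquad\text{and}\qquad y'_j=\tfrac12\pm\eta .
\]
For the first two, the hypothesis $\frac12(1\pm u)$ shows that $\hat\lambda\le\frac12\hat\mu_\cS(u)$, while $\hat\kappa=\frac12\osc_{\hat\varphi_\cT}(u)$. For the last two, $\hat\lambda\le\eta$ and $\hat\kappa=0$. All four are therefore admissible, and they produce the same observed data. By the triangle inequality, the four risks sum to at least $\hat\mu_\cT(u)+2\eta\ge\Omega(\eta)$.
\end{proof}

In the Lipschitz model, the family $(\hCW_t)_{t\ge0}$ thus determines the best guarantee that the points, the clusters and $\eta$ can provide, up to a factor $4$.

\subsection{Bounds on the rate of adaptation}\label{sec:rates}

From now on, $\cX=[0,1]^d$ with the sup-norm distance, $d\ge3$, $m=n$ and $k\le n$. The constants $c,C>0$ depend only on $d$. We use the following design condition.
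\begin{itemize}
\item[(D)] The $x_i$ are i.i.d.\ with law $\mu_\cS$, the $x'_j$ are i.i.d.\ with law $\mu_\cT$, the $z_j$ lie in $\{1,\dots,k\}$, and $(x_i)_i$ is independent of $(x'_j,z_j)_j$.
\end{itemize}
This covers scheme (P), as well as any clustering algorithm run on the target sample. Nothing is assumed about densities, or about the sizes and shapes of the clusters.

\subsubsection{An upper bound using links between clusters and source points}

We shall link a fraction $1/\tau$ of most clusters to nearby source points, at every dyadic scale. Let $\pi$ be an optimal coupling of $\mu_\cS$ and $\mu_\cT$. Given the data, draw independently for each $j$ a \emph{proxy} $\tilde x_j\sim\pi(\cdot\mid x'_j)$. The proxies are i.i.d.\ with law $\mu_\cS$. The source points are independent of the $\sigma$-field $\mathcal F$ generated by $(x'_j,z_j,\tilde x_j)_j$.

Let $G_l$ consist of the $\lceil m_l/2\rceil$ indices of cluster $l$ with the smallest displacements $\dd(x'_j,\tilde x_j)$. Let $w_l$ be the largest of these displacements. At least $m_l/2$ displacements in the cluster are at least $w_l$, so
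\begin{equation}\label{eq:median}
\E\sum_l\frac{m_l}{n}w_l\le2\W_1(\mu_\cS,\mu_\cT).
\end{equation}

\begin{lemma}[Links at one scale]\label{lem:link}
Assume (D), let $\tau\ge32$, and fix a partition of $\cX$ into $M$ cells. There are a random set $J\subseteq\{1,\dots,n\}$ and an at most two-to-one map $j\mapsto i(j)$ on $J$ with the following properties. For $j\in J$, the points $\tilde x_j$ and $x_{i(j)}$ share a cell. Moreover, calling a cluster \emph{poor} if $|J\cap G_l|<m_l/\tau$, we have
\[
\E\sum_{l\ \mathrm{poor}}m_l\le\frac{32M}{\tau}+72\sqrt{kM}.
\]
\end{lemma}

\begin{proof}
Discard the $\mu_\cS$-null cells. Let $N_Q$ and $N_Q^\cS$ count the proxies and the source points in a cell $Q$. They are independent binomial variables, both with mean $a_Q=n\mu_\cS(Q)$.

\emph{Case $M\le k$.} In each cell, link $\min(N_Q,2N^\cS_Q)$ proxies, using each source point at most twice. The inequality $x_+\le(x+a)^2/(4a)$ gives
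\[
\E(N_Q-2N_Q^\cS)_+\le\frac{\mathrm{Var}(N_Q-2N^\cS_Q)}{4a_Q}\le\frac54 .
\]
The expected number of unlinked indices is thus at most $5M/4$. A poor cluster contains at least $m_l/2-m_l/32\ge m_l/4$ of them. The expectation in the statement is therefore at most $5M\le5\sqrt{kM}$.

\emph{Case $M>k$.} Each source point independently picks a uniform proxy in its cell, if there is one. Let $J$ be the set of picked indices, and let $i(j)$ be the first source index that picked $j$. This map is injective.

Given $\mathcal F$, a proxy $\tilde x_j\in Q$ is picked by a given source point with probability $p_j=\mu_\cS(Q)/N_Q$. Hence
\[
q_j:=\Prob[j\in J\mid\mathcal F]=1-(1-p_j)^n\ge\frac{np_j}{1+np_j},
\]
and so $1/q_j\le3+e_j$ with $e_j=(N_Q/a_Q-2)_+$. Let $E_l=\sum_{j:z_j=l}e_j$. Since $N(N-2a)_+\le(N-a)^2$,
\begin{equation}\label{eq:excess}
\E\sum_lE_l\le\sum_Q\frac{\mathrm{Var}(N_Q)}{a_Q}\le M.
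\end{equation}
Set $B_l=\max(m_l,E_l)$. By the Cauchy--Schwarz inequality, the conditional mean of $|J\cap G_l|$ satisfies
\[
\Lambda_l:=\sum_{j\in G_l}q_j\ge\frac{|G_l|^2}{\sum_{j\in G_l}1/q_j}\ge\frac{m_l^2}{4(3m_l+E_l)}\ge\frac{m_l^2}{16B_l}.
\]
The events $\{j\in J\}$ are conditionally negatively correlated, because $(1-p_j-p_{j'})^n\le(1-p_j)^n(1-p_{j'})^n$. The conditional variance of $|J\cap G_l|$ is thus at most $\Lambda_l$.

If $\Lambda_l<2m_l/\tau$, then $B_l>\tau m_l/32\ge m_l$. This forces $B_l=E_l$ and $m_l<32E_l/\tau$. Otherwise, a poor cluster has $|J\cap G_l|<\Lambda_l/2$, and Chebyshev's inequality gives
\[
m_l\,\Prob[l\text{ poor}\mid\mathcal F]\le\min\Big(m_l,\frac{4m_l}{\Lambda_l}\Big)\le\min\Big(m_l,\frac{64B_l}{m_l}\Big)\le64+8\sqrt{E_l}.
\]
Sum over $l$, and use \eqref{eq:excess} with the Cauchy--Schwarz inequality. The total is at most $32M/\tau+64k+8\sqrt{kM}$, and $k\le\sqrt{kM}$.
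\end{proof}

Dyadic decompositions of transport costs go back to \citet{dudley1969}. In the next proof, the test function decides at which scale each cluster is treated.

\begin{theorem}\label{thm:rate}
Under (D), for every $t\ge0$,
\[
\E\,\hCW_t\le8\,\W_1(\mu_\cS,\mu_\cT)+C\big((1+t)n\big)^{-1/d}+C\big(k/n^2\big)^{1/d}.
\]
\end{theorem}

\begin{proof}
For $t<1024$, use Lemma~\ref{lem:reverse}, the triangle inequality, and the estimate $\E\W_1(\hat\mu,\mu)\le Cn^{-1/d}$. The latter holds for every $\mu$ on $[0,1]^d$ when $d\ge3$ \citep{dudley1969,fournier2015}.

Let now $t=32\tau$ with $\tau\ge32$. Set $M^*=\min(\tau n,n^2/k)$, and let $s^*$ be the largest integer with $2^{s^*d}\le M^*$. For $0\le s\le s^*$, apply Lemma~\ref{lem:link} to the dyadic cubes of side $2^{-s}$. Denote by $J_s$ and $i_s$ the links, and by $P_s$ the total size of the poor clusters. Then
\begin{equation}\label{eq:poor}
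\E P_s/n\le104\sqrt{2^{sd}/M^*}\le104\cdot2^{(s-s^*)d/2}.
\end{equation}

Take any $u\in\cU$, and let $c_l\in[0,1]$ be a median of $u$ under $\hat\varrho_l$. We have
\[
\osc_{\hat\varphi_\cT}(u)=\frac1n\sum_j|u(x'_j)-c_{z_j}|,\qquad \hat\mu_\cT(u)\le\osc_{\hat\varphi_\cT}(u)+\sum_l\frac{m_l}{n}c_l .
\]
The clusters with $c_l\le4\max(w_l,2^{-s^*})$ contribute at most $4\sum_l\frac{m_l}{n}w_l+4\cdot2^{-s^*}$ to the last sum. Every other cluster has a unique scale $s\in\{0,\dots,s^*\}$ such that $4\cdot2^{-s}<c_l\le8\cdot2^{-s}$. Those that are poor at their own scale contribute at most $8\sum_s2^{-s}P_s/n$.

Consider a remaining cluster $l$, with scale $s$, and let $j\in J_s\cap G_l$. Then $\dd(x'_j,x_{i_s(j)})\le w_l+2^{-s}<c_l/2$. Since $u$ is $1$-Lipschitz,
\[
|u(x'_j)-c_l|+u(x_{i_s(j)})\ge c_l/2 .
\]
One of the two terms is at least $c_l/4>2^{-s}$. As $|J_s\cap G_l|\ge m_l/\tau$, it follows that
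\[
m_lc_l\le\tau\sum_{j\in J_s\cap G_l}\Big(4|u(x'_j)-c_l|+8\cdot2^{-s}\,\mathbf 1\{u(x_{i_s(j)})>2^{-s}\}\Big).
\]
We sum over these clusters. Each target index appears at most once, and each source index appears at most twice per scale. Moreover, $\sum_s2^{-s}\mathbf 1\{a>2^{-s}\}\le2a$ for $a\ge0$. The total contribution is thus at most $4\tau\osc_{\hat\varphi_\cT}(u)+32\tau\hat\mu_\cS(u)$. Since $1+4\tau\le t$, we obtain
\[
\hat\mu_\cT(u)-t\hat V(u)\le4\sum_l\frac{m_l}{n}w_l+4\cdot2^{-s^*}+\frac8n\sum_{s=0}^{s^*}2^{-s}P_s .
\]
The right side does not depend on $u$, so it bounds $\hCW_t$. By \eqref{eq:median} and \eqref{eq:poor}, its expectation is at most
\[
8\W_1(\mu_\cS,\mu_\cT)+2^{-s^*}\Big(4+832\sum_{r\ge0}2^{-r(d/2-1)}\Big).
\]
The series converges because $d\ge3$, and $2^{-s^*}\le2(M^*)^{-1/d}$.
\end{proof}

To compare with earlier divergences, let both marginals be uniform. The empirical $\HW_1$, the empirical $\W_1$, and all their relaxations by source reweighting are at least the mean distance from a target point to the source sample. That distance has expectation at least $n^{-1/d}/8$, since it is below $n^{-1/d}/4$ with probability at most $2^{-d}$ for each point. In contrast, $\E\,\hCW_n\le C(k/n^2)^{1/d}$. Through \eqref{eq:main2}, the gain carries over to the true risk of hypotheses with $\Delta(h)=0$, up to a term of order $n^{-1/2}$.

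\subsubsection{A lower bound using indistinguishable labelings}

We work in the Lipschitz model, with $2\le k\le n$, $w\in[0,1]$ and $\eta\in[0,\frac12]$. We consider two classes of joint laws of the labeled samples. Both satisfy (D) and $\W_1(\mu_\cS,\mu_\cT)\le w$.
\begin{itemize}
\item In the class $\mathfrak A$, the labels are arbitrary subject to $\E[\hat\lambda+\hat\kappa]\le\eta$.
\item In the class $\mathfrak I$, the two labeled samples are independent and i.i.d.\ from domains with $\lambda+\kappa\le\eta$.
\end{itemize}
Since $\E\hat\lambda\le\lambda$ and $\E\hat\kappa\le\kappa$ for i.i.d.\ samples, we have $\mathfrak I\subseteq\mathfrak A$. Let $R(\mathfrak A)$ and $R(\mathfrak I)$ be the minimax risks over all rules.

We shall use the fact that a regular grid contains $M\ge2$ \emph{sites} at mutual distance at least $\varepsilon=M^{-1/d}$. Any assignment of the values $\frac12\pm\frac\varepsilon4$ to these sites extends to a member of $\cH$. The first Lemma is a birthday argument, of the kind used in domain adaptation by \citet{bendavid2012}.

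\begin{lemma}\label{lem:birthday}
We have $R(\mathfrak I)\ge c\,\big(w+\eta+(k/n^2)^{1/d}\big)$.
\end{lemma}

\begin{proof}
It suffices to treat each term separately. Let the source be a single point with label $\frac12$. If the target is a point at distance $w$ with label $\frac12(1\pm w)$, then $\lambda=\kappa=0$, and the risk is at least $w/2$ for one sign. If the target is the source point itself with label $\frac12\pm\eta$, then $\lambda+\kappa=\eta$, and the risk is at least $\eta$ for one sign.

For the last term, take $K=\lfloor k/2\rfloor$ groups of $\lceil4n^2/K^2\rceil$ sites each, so that $M\le24n^2/k$. Both marginals are uniform on the sites. Draw independent fair signs $\theta_g$ for the groups and $\omega_x$ for the sites. A site $x$ of group $g$ belongs to the cluster $(g,\omega_x)$, and has label $\frac12+\frac\varepsilon4\theta_g\omega_x$ in both domains. Then $\lambda=\kappa=0$.

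Fix $j$, and let $g$ be the group of $x'_j$. The probability that some site of this group appears in both samples is at most
\[
\frac nM+\frac{n^2}{KM}\le\frac{2n^2}{KM}\le\frac12 .
\]
When no site does, each visited site of the group reveals only one of $\omega_x$ and $\theta_g\omega_x$. The sign $\theta_g$ is then still fair given the data, and the conditional expected error on $y'_j$ is at least $\varepsilon/4$. Hence $R(\mathfrak I)\ge\varepsilon/8$.
\end{proof}

\begin{remark}\label{rem:blind}
Take instead a single group of $M=2n$ sites. With probability at least $\frac12$, the source misses the site of $x'_j$. Its label is then a fair coin for any rule that ignores the $z_j$. Such rules have worst-case risk at least $(2n)^{-1/d}/8$, even when $k=2$ and $w=\eta=0$.
\end{remark}

In the second Lemma, a few heavy sites with noisy labels cancel the information carried by the other coincidences. The method is moment matching by polynomial duality, as in \citet{wuyang2019} and \citet{canonne2022}.

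\begin{lemma}\label{lem:moment}
We have $R(\mathfrak I)\ge c\,\big(\eta/(n\log n)\big)^{1/(d+1)}$.
\end{lemma}

\begin{proof}
Let $L=\lceil2\log_2n\rceil$. By Lemma~\ref{lem:birthday}, we may assume that $n$ exceeds an absolute constant and that $0<\eta\le(nL)^{-1/d}$. Set
\[
M=\big\lceil(2^{15}nL/\eta)^{d/(d+1)}\big\rceil,\quad r_0=\frac{16n}{M},\quad A=\frac L{24},\quad\gamma=\frac{2r_0L^2}{A}=\frac{768\,nL}{M}.
\]
Then $M\ge2^{11}nL$, so $\gamma\le\frac12$ and $r_0<A$. With $\varepsilon=M^{-1/d}$, we also have $40\gamma\varepsilon\le\eta$.

\emph{Matching moments.} Let $p$ be a polynomial of degree at most $L$ with $p(0)=0$. The Markov brothers' inequality states that $\sup_{[0,A]}|p'|\le\frac{2L^2}{A}\sup_{[0,A]}|p|$. Hence $\sup_{[0,r_0]}|p|\le\gamma\sup_{[0,A]}|p|$. As $\gamma<1$, this implies $|p(r_0)|\le\gamma\sup_{[r_0,A]}|p|$.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[r_0,A]$, of total variation $\|\nu\|\le\gamma$, such that $\nu(p)=p(r_0)$ for all these $p$. The measure $\sigma=\delta_{r_0}-\nu$ satisfies
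\begin{equation}\label{eq:moments}
\tfrac12\le\|\sigma\|\le2,\qquad\|\sigma_-\|\le\gamma,\qquad\int r^q\,d\sigma(r)=0\quad(1\le q\le L).
\end{equation}

\emph{The prior.} Each of $M$ sites receives an independent pair $(r_x,\xi_x)$. Its law is
\[
\Prob[r\in dr,\ \xi=\pm1]=\frac{r_0}{2r}\,\sigma_\pm(dr)\quad\text{on }[r_0,A],
\]
with the remaining mass placed at $(0,+1)$. Draw also independent fair signs $\theta$ and $\omega_x$. Let $H=\sum_xr_x$, and let $H_-$ be the same sum over the sites with $\xi_x=-1$. Both marginals are $\sum_xr_x\delta_x/H$. The cluster of $x$ is $\omega_x$, its target label is $\frac12+\frac\varepsilon4\theta\omega_x$, and its source label is $\frac12+\frac\varepsilon4\theta\xi_x\omega_x$.

By \eqref{eq:moments}, we have $\E H\ge4n$ and $\E H_-\le8n\gamma$. Also $\mathrm{Var}(H)\le A\,\E H$. By the inequalities of Chebyshev and Markov, the event $\mathcal E=\{H\ge2n,\ H_-\le160n\gamma\}$ fails with probability at most $A/n+1/20$. On $\mathcal E$, we have $\kappa=0$ and $\lambda\le\frac\varepsilon2H_-/H\le40\gamma\varepsilon\le\eta$. The two domains are then admissible for $\mathfrak I$.

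\emph{Reduction to a test.} Suppose that the numbers of source and target observations at the sites $x$ are independent Poisson variables of mean $r_x$. On $\mathcal E$, both totals are at least $n$, except with probability at most $4/n$. Keeping $n$ observations at random from each side then gives i.i.d.\ samples.

Run a rule of worst-case risk $R$ on these samples. Choose $j$ uniformly, and guess $\theta$ by the sign of $(\hat y_j-\frac12)z_j$. A wrong guess implies $|\hat y_j-y'_j|\ge\varepsilon/4$. The test therefore errs with probability at most
\begin{equation}\label{eq:test}
\frac{4R}{\varepsilon}+\frac1{20}+\frac{A+4}{n}.
\end{equation}

\emph{No test succeeds.} Given $\theta$, the data at the different sites are i.i.d. A site missed by one of the samples carries no information on $\theta$. A site with $a\ge1$ source and $b\ge1$ target observations reveals $\omega_x$ and $\theta\xi_x$. For one site, the total variation distance between the cases $\theta=\pm1$ is thus
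\begin{align*}
\frac{r_0}{2}\sum_{a,b\ge1}\frac1{a!\,b!}\Big|\int e^{-2r}r^{a+b-1}\,d\sigma\Big|
&\le\frac{r_0}{2}\sum_{q\ge2}\frac{4^q}{q!}\Big|\int r^{q-1}\,d\sigma\Big|\\
&\le\frac{r_0}{A}\sum_{q\ge L+2}\Big(\frac{4eA}{q}\Big)^q\le\frac{r_0}{A}\,2^{-L-1}.
\end{align*}
The first line expands the exponential and uses the multinomial theorem. The second uses \eqref{eq:moments}, $q!\ge(q/e)^q$ and $4eA\le L/2$.

Over all $M$ sites, the distance is at most $192/(nL)$. Every test therefore errs with probability at least $\frac12-\frac{96}{nL}$. For large $n$, comparison with \eqref{eq:test} gives $R\ge\varepsilon/16$, which proves the claim.
\end{proof}

We can now identify the minimax rate.

\begin{theorem}\label{thm:minimax}
Let $\Psi=w+\eta+(\eta/n)^{1/(d+1)}+(k/n^2)^{1/d}$. The rule \eqref{eq:rule}, which uses neither $w$ nor $\eta$, satisfies
\[
c\,\Psi\le R(\mathfrak A)\le\sup_{\mathfrak A}\E\,\hat\epsilon_\cT(\hat h)\le C\,\Psi .
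\]
For i.i.d.\ labeled samples,
\[
c\Big(w+\eta+\Big(\frac{\eta}{n\log n}\Big)^{1/(d+1)}+\Big(\frac k{n^2}\Big)^{1/d}\Big)\le R(\mathfrak I)\le C\,\Psi .
\]
\end{theorem}

\begin{proof}
For any law in $\mathfrak A$ and any fixed $t\ge0$,
\begin{align*}
\E\,\hat\epsilon_\cT(\hat h)&\le\E\,\hCW_t+2(1+t)\,\E[\hat\lambda+\hat\kappa]\\
&\le8w+C\big((1+t)n\big)^{-1/d}+C(k/n^2)^{1/d}+2(1+t)\eta .
\end{align*}
The first line is Theorem~\ref{thm:instance}(a) and the second is Theorem~\ref{thm:rate}. Choose $1+t=\max\{1,(n\eta^d)^{-1/(d+1)}\}$, or let $t\to\infty$ if $\eta=0$. This proves both upper bounds. Lemmas~\ref{lem:birthday} and~\ref{lem:moment} give the lower bound for $\mathfrak I$.

Since $\mathfrak I\subseteq\mathfrak A$, it remains to show that $R(\mathfrak A)\ge c(\eta/n)^{1/(d+1)}$. We may assume $\eta\le n^{-1/d}$, because otherwise $\eta$ exceeds this term. Take uniform marginals and a single cluster. Let
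\[
\varepsilon=\tfrac14(\eta/n)^{1/(d+1)},\qquad u(x)=\min\Big\{\varepsilon,\ \min_i\dd(x,x_i)\Big\}.
\]
Label all points by $\frac12(1+u)$, or all points by $\frac12(1-u)$. In both cases $\hat\lambda=0$ and every source label is $\frac12$. Moreover, $\Prob[u(x'_j)<\varepsilon]\le n(2\varepsilon)^d\le\frac12$. The constant label $\frac12(1\pm\varepsilon)$ then shows that $\E\hat\kappa\le\frac\varepsilon2n(2\varepsilon)^d\le\eta$.

The two laws thus belong to $\mathfrak A$ and produce the same observed data. Their risks sum to at least $\E\,\hat\mu_\cT(u)\ge\varepsilon/2$.
\end{proof}

The theorem tells us when clustering helps. The risk is $o(n^{-1/d})$, and so beats the barrier of Remark~\ref{rem:blind}, exactly when $k=o(n)$ and $w+\eta=o(n^{-1/d})$. For fixed $k$ and $w=0$, the rate over $\mathfrak A$ has three regimes. It is $n^{-2/d}$ for $\eta\le n^{-1-2/d}$, then $(\eta/n)^{1/(d+1)}$ up to $\eta=n^{-1/d}$, and $\eta$ beyond.

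\begin{remark}
The upper bound uses only Assumption~\ref{ass}, and not the Lipschitz model. For i.i.d.\ samples it also applies to a fresh target point whose cluster is observed. Insert that point at a uniform position among $n-1$ target observations and run \eqref{eq:rule}. By exchangeability, its expected loss equals $\E\,\hat\epsilon_\cT(\hat h)$.
\end{remark}

\section{Conclusion}

Letting mass move freely inside target clusters turns the hierarchical structure of the data into a provable advantage. The resulting bound contains that of \citet{elhamri2022b}, holds for any number of clusters in any dimension, and accounts for the clustering risk. For Lipschitz hypotheses, its transductive form is optimal up to constants, both on each configuration and in rate.

Our results leave several questions open:
\begin{itemize}
\item For i.i.d.\ labeled samples, a factor $(\log n)^{1/(d+1)}$ separates our bounds in the intermediate regime.
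\item The rates are established for equal sample sizes and $d\ge3$. Theorems~\ref{thm:main} and~\ref{thm:instance} have no such restriction.
\item The terms $\lambda$ and $\kappa$ depend on the target labels. It would be useful to know how few such labels suffice to choose $t$ well.
\end{itemize}

\end{document}
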